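# Variance stabilisation for time-varying covariance matrices: equivalence to white noise and its dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether independent Gaussian observations with a time-varying $d\times d$ covariance matrix (TVCM) can be converted, without asymptotic loss of information, into a signal observed in additive homoscedastic white noise. For $d=1$ the logarithm does this. For $d\ge2$ the matrix logarithm does not, but an explicit Hilbert-valued transform does.

Consider $T$ observations of a curve with smoothness $s\in(1/2,1]$ and radius $R$ in the affine-invariant metric, whose eigenvalues lie in $[e^{-\Lambda},e^{\Lambda}]$ with $1\le\Lambda\le\sqrt T$. We prove that the two experiments are asymptotically equivalent in Le Cam's sense if and only if
$$d^4=o(T)\qquad\text{and}\qquad R^4d^{8s}=o(T^{2s-1}).$$
No transform with three uniformly bounded derivatives has a larger range. In particular, for a constant covariance the threshold is $d^4=o(T)$, although Wishart matrices are already nearly Gaussian when $d^3=o(T)$. The gap is caused by curvature. Without eigenvalue bounds, and for fixed $d$ and $R$, an asymptotically equivalent white noise model that is invariant under changes of basis exists if and only if $d\le2$.

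**Keywords:** Asymptotic equivalence, variance stabilisation, sample covariance matrices, affine-invariant geometry, high dimension, property (T).

## 1 Introduction

This paper studies the signal-plus-noise models on which the denoising of covariance curves rests. We observe $T$ independent centred Gaussian vectors whose covariance follows a curve $\Sigma$ in the set $\mathrm{Sym}^+(d)$ of symmetric positive definite (SPD) matrices. Wavelet thresholding is designed for additive Gaussian noise of constant variance. One would therefore like a transform $\Phi$ for which the data are statistically the same as $\Phi(\Sigma(\cdot))$ plus white noise.

In the univariate situation this is understood. Following Brown and Low [6] and Nussbaum [21], Grama and Nussbaum [15] proved such an equivalence for one-parameter exponential families, with $\Phi=\log$ for a Gaussian variance. The analogue for scalar spectral densities is in [14].

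For matrices, Chau and von Sachs [9] developed intrinsic wavelets in the affine-invariant geometry. Bailly and von Sachs [2], whose paper is our starting point, set out to find a multivariate counterpart of the logarithmic transform. They use the matrix logarithm and find that non-commutativity leaves a signal-dependent remainder in the noise. Holland [16] showed that, with several parameters, a covariance-stabilising change of coordinates need not exist. Equivalence results are available for multivariate volatility [5], where the parameter remains in the covariance of the limit model, and for additive regression with a growing number of components [18]. To our knowledge, no global homoscedastic equivalence has been proved for covariance curves, even for $d=2$.

Our contribution has three parts.

- **Equivalence.** We let $\Phi$ be an isometric embedding into a larger space and prove equivalence for $s\in(1/2,1]$ under the growth condition in the abstract (Theorem 3.2). Condition numbers may be as large as $e^{2\sqrt T}$. For fixed dimension, radius and eigenvalue bounds, we characterise all $C^3$ transforms that give equivalence (Corollary 3.3).

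- **The exact threshold.** The growth condition is necessary for every sequence of transforms with three uniformly bounded derivatives. For constant curves it is stricter than the condition $d^3=o(T)$ for Gaussian approximation of a Wishart matrix [8, 17]. Curvature forces such a transform to bend, and the bending gives the white noise model information that the data lack.

- **The whole cone.** Without eigenvalue bounds, and for fixed $d$ and $R$, an explicit invariant transform gives equivalence for $d\le2$. For $d\ge3$, every invariant transform gives the largest possible Le Cam distance (Theorem 3.5).

The rest of this section fixes notation. Section 2 introduces the experiments, Section 3 states the results, Section 4 gives examples and Section 5 concludes. Appendix A contains the curvature inequality. The remaining proofs are in the Supplementary Material.

### 1.1 Preliminaries

**Notation.** The space $\mathrm{Sym}(d)$ of symmetric matrices has dimension $p=d(d+1)/2$ and carries the Frobenius inner product. We write $G*S=GSG^\top$, $[a,b]=ab-ba$, and $M_\pm$ for the positive and negative parts of a symmetric operator. The density of $\mathcal N(0,S)$ is $\varphi_S$. Constants $c,C>0$ may depend on $s$ and on the constant $K$ of Definition 2.2, but not on $T,d,R,\Lambda$.

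**Affine-invariant manifold.** The Riemannian distance $\rho(S,S')=\|\log(S^{-1/2}*S')\|_F$ is invariant under $S\mapsto G*S$ for invertible $G$. In the chart $S=e^H$ its metric is
$$g_H(V,V)=\Big\|\int_{-1/2}^{1/2}e^{tH}Ve^{-tH}\,dt\Big\|_F^2=\|V\|_F^2+\tfrac1{12}\|[H,V]\|_F^2+O(\|H\|_F^4\|V\|_F^2).\tag{1}$$
On $\|H\|_F\le1$, the derivatives of $g_H$ of each fixed order are bounded independently of $d$. Moreover
$$\|H-H'\|_F\le\rho(e^H,e^{H'})\le C\|H-H'\|_F.\tag{2}$$
The first inequality holds for all $H,H'$ [4, Theorem 6.1.4]. The second holds on the unit ball, by (1).

**Le Cam distance.** For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$ with the same parameter set, let
$$\delta(\mathcal E,\mathcal F)=\inf_{\mathsf K}\sup_\theta\|\mathsf KP_\theta-Q_\theta\|_{\rm TV},\qquad\Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\}.$$
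The infimum is over Markov kernels, and total variation takes values in $[0,1]$. For losses in $[0,1]$, every risk function attainable in one experiment is attainable within $\Delta$ in the other [19]. Two sequences of experiments are *asymptotically equivalent* if $\Delta\to0$.

## 2 Time-varying covariance matrices and white noise models

### 2.1 The two experiments

The experiment $\mathcal E_T$ consists in observing
$$X_t=\Sigma(t/T)^{1/2}\varepsilon_t,\qquad t=1,\dots,T,\qquad\varepsilon_t\overset{\rm i.i.d.}{\sim}\mathcal N(0,I_d).$$
This is the serially independent Gaussian case of the model in [2].

**Assumption 1.** *The curve $\Sigma:[0,1]\to\mathrm{Sym}^+(d)$ takes values in $\mathcal K_\Lambda=\{S:e^{-\Lambda}I_d\preceq S\preceq e^\Lambda I_d\}$. For every $h>0$ and every finite family of non-overlapping intervals $[u_l,v_l]$ of length at most $h$,*
$$\sum_l\rho^4(\Sigma(u_l),\Sigma(v_l))\le R^4h^{4s-1}.\tag{3}$$

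Here $s\in[1/2,1]$, $R\ge0$ and $1\le\Lambda\le\infty$. These curves form the parameter set throughout. It contains the Hölder ball $\rho(\Sigma(u),\Sigma(v))\le R|u-v|^s$, and it also allows sharper local peaks. The case $R=0$ gives the constant curves.

**Definition 2.1** (White noise model)**.** *A transform is a continuous map $\Phi$ from $\mathrm{Sym}^+(d)$ into a real separable Hilbert space $\mathbb H$. The experiment $\mathcal W_T(\Phi)$ consists in observing*
$$dY(u)=\Phi(\Sigma(u))\,du+\sqrt{2/T}\,dW(u),\qquad u\in[0,1].$$
*That is, it is the standard Gaussian shift on $L^2([0,1];\mathbb H)$ with mean $\sqrt{T/2}\;\Phi\circ\Sigma$.*

### 2.2 Variance-stabilising transforms

Write $\Phi_S(H)=\Phi(S^{1/2}*e^H)$.

**Definition 2.2.** *A transform is $K$-smooth at $S$ if $\Phi_S$ is $C^3$ on $\|H\|_F\le1/4$ and its first three derivatives there have multilinear norm at most $K$. It is a $K$-stabiliser if, for all $S,S'\in\mathcal K_\Lambda$,*

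1. *it is $K$-smooth at $S$;*
2. *$D\Phi_S(0):\mathrm{Sym}(d)\to\mathbb H$ is a linear isometry;*
3. *$\|\Phi(S)-\Phi(S')\|\ge K^{-1}\min\{\rho(S,S'),1\}$.*

*It is invariant if $\|\Phi(G*S)-\Phi(G*S')\|$ does not depend on the invertible matrix $G$.*

Our main example is the root-density map familiar from [21],
$$\Phi^\star(S)=\sqrt{8\varphi_S}\in L^2(\mathbb R^d).$$
For $d=2$ we also use a classical embedding of the hyperbolic plane (see [13]):
$$\Phi^{(2)}(S)=\Big(\frac{\log\det S}{\sqrt2},\ \big(\sqrt{8/k}\;z^k\big)_{k\ge1}\Big),\qquad z=\frac{S_{11}-S_{22}+2\mathrm iS_{12}}{S_{11}+S_{22}+2\sqrt{\det S}}.$$

**Proposition 2.3.** *There is a universal $K$ such that $\Phi^\star$, in every dimension, and $\Phi^{(2)}$ are invariant $K$-stabilisers on the whole cone. Moreover, $\|\Phi^{(2)}(S)-\Phi^{(2)}(S')\|^2\ge c\rho(S,S')$ whenever $\rho(S,S')\ge1$.*

## 3 Asymptotic equivalence for curves of SPD matrices

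### 3.1 Local noise model

We first treat curves close to the identity. Fix integers $N,m$ and design points $u_t\in((t-1)/N,t/N]$. For $2^jm\le N/2$, let $\mathcal P_j$ be the partition of $(0,1]$ into left-open intervals with end points $\lfloor iN/(2^jm)\rfloor/N$. These partitions are nested.

Call a measurable $H:[0,1]\to\mathrm{Sym}(d)$ *$\eta$-small* if
$$\sum_{I\in\mathcal P_0}\sup_I\|H\|_F^4\le m\eta^4\le\tfrac1{16},\qquad\sum_{I\in\mathcal P_j}\operatorname{osc}(H;I)^4\le2^{j(1-4s)}m\eta^4\quad\text{for all }j,\tag{4}$$
where $\operatorname{osc}(H;I)$ is the diameter of $H(I)$.

**Proposition 3.1** (Local equivalence)**.** *Let $s\in(1/2,1]$ and $N\ge C_0dm$, where $C_0$ is a universal constant. Consider the experiments*
$$X_t\sim\mathcal N(0,e^{H(u_t)})\ \text{ independently for }t\le N,\qquad\text{and}\qquad dY=H(u)\,du+\sqrt{2/N}\,dW.$$
*There are Markov kernels in both directions, not depending on $H$, whose squared total variation errors at every $\eta$-small $H$ are at most*
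$$C\big(dm\eta^2+\sqrt N\,\eta^2\beta^2\big),\qquad\text{where }\ \beta^4=\sum_t\mathrm{Tr}\,H(u_t)^4\le2N\eta^4.\tag{5}$$

The proof embeds the data in Brownian motion, in the spirit of [12]. This turns the problem into a regression with random design, which we orthogonalise from coarse to fine scales following an idea of Reiß [23].

### 3.2 Global equivalence and its exact range

**Theorem 3.2** (Dimension threshold)**.** *Fix $s\in(1/2,1]$. Let $d\ge1$, $R\ge0$ and $\Lambda\in[1,\sqrt T]$ depend arbitrarily on $T$. The following are equivalent.*

*(a) $d^4=o(T)$ and $R^4d^{8s}=o(T^{2s-1})$.*

*(b) For every fixed $K$ and every sequence of $K$-stabilisers $\Phi_T$, $\ \Delta(\mathcal E_T,\mathcal W_T(\Phi_T))\to0$.*

*(c) For some fixed $K$ and some sequence of transforms $\Phi_T$ that are $K$-smooth at $I_d$, $\ \Delta(\mathcal E_T,\mathcal W_T(\Phi_T))\to0$.*

*In particular, $\Delta(\mathcal E_T,\mathcal W_T(\Phi^\star))\to0$ if and only if (a) holds.*

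*Remark 1.* Put
$$m=\max\big\{1,\lfloor(R^2T/d^2)^{1/(2s+1)}\rfloor\big\},\qquad r^2=md^2/T.\tag{6}$$
Then $Rm^{-s}\le Cr$, and sample covariance matrices over $m$ segments estimate $\Sigma$ with error $O_{\mathbb P}(r)$. Condition (a) says exactly that $r=o(T^{-1/4})$.

*Remark 2.* The transforms in (c) need not be isometric or invariant. The proof shows that equivalence forces them to be nearly isometric. For large $d$, their second fundamental form then has squared Hilbert–Schmidt norm of order at least $d^4$. The part of $Y$ normal to the embedded manifold thus indicates the directions in which the estimation error is unusually small, much like observed information [11]. We construct a decision problem that exploits this.

**Corollary 3.3** (Fixed dimension)**.** *Fix $d$, $R$, $\Lambda\in[1,\infty)$, $s\in(1/2,1]$ and a $C^3$ transform $\Phi$. Then $\Delta(\mathcal E_T,\mathcal W_T(\Phi))\to0$ if and only if $\Phi$ is injective on $\mathcal K_\Lambda$ and $D\Phi_S(0)$ is an isometry for every $S\in\mathcal K_\Lambda$. Such transforms exist with $\dim\mathbb H<\infty$. If $d\ge2$, none exists with $\dim\mathbb H\le d(d+1)/2$.*

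One obstruction needs no smoothness of the transform.

**Proposition 3.4.** *Fix $s\in[1/2,1]$. If $\liminf R^4T^{1-2s}>0$, then $\liminf\Delta(\mathcal E_T,\mathcal W_T(\Phi_T))>0$ for all sequences of dimensions, of bounds $\Lambda\ge1$ and of transforms.*

In particular, equivalence fails at $s=1/2$ for fixed $R>0$, as in the models of [7]. The proof uses the asymmetric hypercube priors of Ray and Schmidt-Hieber [22].

### 3.3 Removing the eigenvalue bounds

For $\Lambda=\infty$, the experiment $\mathcal E_T$ is invariant under every change of basis. It is natural to ask the same of the white noise model.

**Theorem 3.5** (Invariant models)**.** *Fix $d$, $R\ge0$ and $s\in(1/2,1]$, and let $\Lambda=\infty$.*

*(i) For $d=1$ with $\Phi=\log$, and for $d=2$ with $\Phi=\Phi^{(2)}$, $\ \Delta(\mathcal E_T,\mathcal W_T(\Phi))\to0$.*

*(ii) For $d\ge3$, $\ \Delta(\mathcal E_T,\mathcal W_T(\Phi))=1$ for every invariant transform $\Phi$ and every $T$.*

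## 4 Examples

### 4.1 Admissible growth

Condition (a) takes the following forms.

| Parameter set | Necessary and sufficient condition |
|---|---|
| Constant curves | $d=o(T^{1/4})$ |
| Fixed $R>0$ | $d=o(T^{(2s-1)/(8s)})$ |
| $s=1$ and $R=\sqrt d$ | $d=o(T^{1/10})$ |
| Fixed $d$ | $R=o(T^{(2s-1)/4})$ |

Consider constant curves with $T^{1/4}\ll d\ll T^{1/3}$. By [8, 17], the sample covariance matrix is close in total variation to $\Sigma^{1/2}*(I_d+\sqrt{2/T}\,Z)$, with $Z$ standard Gaussian on $\mathrm{Sym}(d)$. So a heteroscedastic Gaussian model is equivalent to the data. By Theorem 3.2, no uniformly smooth homoscedastic one is.

### 4.2 Wavelet denoising

Fix the parameters as in Corollary 3.3 and let $d\ge2$. A log-Euclidean white noise model with a fixed non-singular noise covariance corresponds to $\Phi=\mathcal C^{-1/2}\log$. By the corollary it is never equivalent to $\mathcal E_T$. This concerns information and does not preclude consistency of log-Euclidean estimators.

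Take instead a stabiliser with values in $\mathbb R^q$. The data can then be randomised into a process whose coefficients in an orthonormal wavelet basis are within $o(1)$ in total variation of independent $\mathcal N(\theta_{jk},2I_q/T)$ vectors. Here $\theta_{jk}$ are the coefficients of $\Phi\circ\Sigma$. The approximation holds jointly over all scales and locations. It supplies the Gaussian coefficient model needed by the elementwise and chi-squared rules of [2], with known variances and $q$ components.

## 5 Conclusion

For independent Gaussian data, the lossless counterpart of the logarithm is an isometric embedding of the affine-invariant manifold. We determined the exact range of dimensions and radii in which a uniformly smooth transform gives equivalence, and the dimensions in which an invariant transform does so on the whole cone.

Several questions remain. Our results do not cover the serially dependent processes allowed in [2]. For $d\to\infty$, we have not excluded that transforms with unbounded derivatives extend the range (a), beyond the limit set by Proposition 3.4. The exact threshold for $s>1$ is also left open.

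## A The Gauss equation on the SPD manifold

This section shows that a nearly isometric transform must have a large second derivative. Subscripts on $\phi$ denote directional derivatives.

**Lemma A.1.** *Consider a sequence of maps $\phi(H)=\Phi(e^H)$, with $\Phi$ $K$-smooth at $I_d$, such that*
$$\sup_{\|H\|_F\le1/8,\ \|V\|_F=1}\big|\,\|D\phi(H)V\|^2-g_H(V,V)\big|\to0.\tag{7}$$
*Then at $H=0$, uniformly over $a,b,e,f\in\mathrm{Sym}(d)$ of unit norm,*
$$\langle\phi_{ab},\phi_e\rangle=o(1),\qquad\langle\phi_{ae},\phi_{bf}\rangle-\langle\phi_{af},\phi_{be}\rangle=-\tfrac14\langle[a,b],[e,f]\rangle_F+o(1).\tag{8}$$
*Let $\mathrm{II}(a,b)$ be the component of $\phi_{ab}(0)$ orthogonal to the range of $D\phi(0)$. Then $\|\phi_{ab}(0)-\mathrm{II}(a,b)\|=o(1)$ uniformly. If $d\to\infty$, then, summing over an orthonormal basis,*
$$\sum_{a,b}\|\mathrm{II}(a,b)\|^2\ge\big(\tfrac1{32}-o(1)\big)d^4.\tag{9}$$

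*Proof.* Put $J_{ab}=\langle\phi_a,\phi_b\rangle$ and write its derivatives after a comma. The product rule gives
$$\begin{aligned}\langle\phi_{ab},\phi_e\rangle&=\tfrac12(J_{ae,b}+J_{be,a}-J_{ab,e}),\\ \langle\phi_{ae},\phi_{bf}\rangle-\langle\phi_{af},\phi_{be}\rangle&=\tfrac12(J_{af,be}+J_{be,af}-J_{ae,bf}-J_{bf,ae}).\end{aligned}$$
The left sides are Lipschitz in $H$ with constant $4K^2$.

Average both identities over $H=z_1a+z_2b+z_3e+z_4f$, using a smooth mollifier of radius $\epsilon$ on $\mathbb R^4$. By (7) and integration by parts, replacing $J$ by $g$ changes the right sides by $o(1)\epsilon^{-2}$. Removing the averaging then costs $O(\epsilon)$. Let $\epsilon\to0$ slowly. By (1), the first derivatives of $g$ vanish at $0$, and
$$g_{af,be}(0)=-\tfrac1{12}\big(\langle[a,b],[e,f]\rangle_F+\langle[a,e],[b,f]\rangle_F\big).$$
The Jacobi identity gives $\langle[a,e],[b,f]\rangle_F-\langle[a,f],[b,e]\rangle_F=\langle[a,b],[e,f]\rangle_F$, and (8) follows. Since $D\phi(0)$ is nearly isometric, the first part of (8) also gives $\|\phi_{ab}(0)-\mathrm{II}(a,b)\|=o(1)$.

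Let $E_{ij}$ be the matrix units and $F_{ij}=(E_{ij}+E_{ji})/\sqrt2$. Fix $j\ne l$. For $i,k\notin\{j,l\}$ put $v_{ik}=D^2\phi(0)[F_{ij},F_{kl}]$. If $i\ne k$, then
$$[F_{ij},F_{kj}]=[F_{il},F_{kl}]=\tfrac12(E_{ik}-E_{ki}),$$
so (8) gives $\langle v_{ik},v_{ki}\rangle=\langle v_{ii},v_{kk}\rangle+\frac18+o(1)$. Therefore
$$\sum_{i,k}\|v_{ik}\|^2\ge\sum_{i,k}\langle v_{ik},v_{ki}\rangle=\Big\|\sum_iv_{ii}\Big\|^2+\big(\tfrac18+o(1)\big)(d-2)(d-3).$$
Sum over $j\ne l$. Each ordered pair of basis matrices occurs at most four times, and the tangential components contribute $o(d^4)$. This proves (9). □

# Supplementary Material

## B Pilot estimators

Let $m$ and $r$ be as in (6). Under condition (a) we have $Tr^4\to0$ and $md^2=o(\sqrt T)$.

**Lemma B.1.** *Assume (a) and $\Lambda\le\sqrt T$. Partition $(0,1]$ into intervals $I_1,\dots,I_m$ with lengths in $[1/(2m),2/m]$. Suppose we observe either the $X_t$ with odd $t$, or $\mathcal W_N(\Phi)$ with $N\ge T/3$ and $\Phi$ a $K$-stabiliser. Then there are SPD estimators with*
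$$\sum_{i=1}^m\sup_{u\in I_i}\rho^4(\widehat S_i,\Sigma(u))=O_{\mathbb P}(mr^4),$$
*uniformly over the parameter set.*

*Proof.* Let $S_i$ be a value of $\Sigma$ on $I_i$, and let $\omega_i$ be the $\rho$-diameter of $\Sigma(I_i)$. By (3), $\sum_i\omega_i^4\le Cmr^4\to0$. It suffices to bound $\sum_i\rho^4(\widehat S_i,S_i)$.

*Covariance data.* Let $\widehat S_i$ be the sample covariance matrix over $I_i$, and put $D_i=S_i^{-1/2}*\widehat S_i-I_d$. Then $\|\mathbf ED_i\|_F\le C\omega_i$ and $\mathbf E\|D_i-\mathbf ED_i\|_F^2\le Cr^2$. Moments of Gaussian polynomials of degree two are equivalent, so
$$\sum_i\mathbf E\|D_i\|_F^4\le Cmr^4\to0.$$
With probability tending to one, all $\|D_i\|_F\le1/2$, and then $\rho(\widehat S_i,S_i)\le2\|D_i\|_F$.

*White noise.* Let $\mathcal M$ be a maximal $r$-separated subset of $(\mathcal K_\Lambda,\rho)$. By (2) and volume comparison, a ball of radius $t\in[r,1]$ contains at most $(Ct/r)^p$ of its points. On the convex set $\mathcal K_\Lambda$ we have $\rho(S,S')\le e^\Lambda\|S-S'\|_F$ and $\|S\|_F\le\sqrt d\,e^\Lambda$. Hence
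$$\log|\mathcal M|\le Cp(\Lambda+\log T).\tag{10}$$

Averaging $dY$ over $I_i$ gives $\bar Y=\bar\Phi+\varsigma Z$, with $Z$ standard Gaussian noise on $\mathbb H$ and $\varsigma^2\le Cr^2/p$. Let $\widehat S_i$ maximise $\langle\bar Y,\Phi(S)\rangle-\frac12\|\Phi(S)\|^2$ over $\mathcal M$.

Choose $S^\circ\in\mathcal M$ within $r$ of $S_i$. Then $\|\bar\Phi-\Phi(S^\circ)\|\le\gamma:=K(r+\omega_i)$. If $D=\|\Phi(S)-\Phi(S^\circ)\|\ge4\gamma$, then $S$ can be preferred to $S^\circ$ only if
$$\varsigma\langle Z,\Phi(S)-\Phi(S^\circ)\rangle\ge D^2/2-\gamma D\ge D^2/4.$$
This has probability at most $\exp(-cpD^2/r^2)$. So for $C_1\gamma\le t\le1$, with $C_1$ large,
$$\mathbb P\big(t<\rho(\widehat S_i,S^\circ)\le\min\{2t,1\}\big)\le(Ct/r)^pe^{-cpt^2/r^2}\le e^{-c't^2/r^2}.$$
Summing over dyadic $t$ bounds the fourth moment of $\rho(\widehat S_i,S^\circ)$, on the event that it is at most $1$, by $C\gamma^4$.

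Finally, $\Lambda+\log T=o(r^{-2})$. So for large $T$, (10) gives
$$\mathbb P(\rho(\widehat S_i,S^\circ)>1)\le|\mathcal M|e^{-cp/r^2}\le e^{-\sqrt T}.\tag{11}$$
Sum over $i\le m$ and apply Markov's inequality. □

## C Comparison of Gaussian experiments

Fix $\sigma\in(0,1]$ and the prior $\pi=\mathcal N(0,\sigma^2\mathrm{Id})$ on a Euclidean space. Define $\delta_\pi$ like $\delta$, with the supremum replaced by the average under $\pi$. It satisfies the triangle inequality.

Let $\mathcal G(J)$ be the experiment of observing $J^{1/2}x+Z$. For a quadratic map $Q(x)=(x^\top Q_kx)_k$ with finitely many symmetric $Q_k$, put $\|Q\|^2=\sum_k\|Q_k\|_F^2$. Let $\mathcal G(J,Q)$ be the experiment in which $Q(x)+Z'$ is observed as well. Here $Z$ and $Z'$ are independent and standard Gaussian.

**Lemma C.1.** *There is $c>0$, depending only on $\sigma$, such that*

*(i) $\delta_\pi(\mathcal G(J),\mathcal G(\mathrm{Id}))\ge c\min\{1,\|\mathrm{Id}-J\|_F\}$ for $0\preceq J\preceq\mathrm{Id}$;*

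*(ii) $\delta_\pi(\mathcal G(\mathrm{Id}),\mathcal G(\mathrm{Id},Q))\ge c\min\{1,\|Q\|\}$.*

*Proof.* We use Anderson's inequality [1]: translating a symmetric convex set cannot increase its centred Gaussian measure. Put $v=(\sigma^{-2}+1)^{-1}$.

(i) The posterior covariances in the two experiments are $\Gamma=(\sigma^{-2}\mathrm{Id}+J)^{-1}$ and $v\,\mathrm{Id}\preceq\Gamma$. Let $\mathcal A$ be the set where the density of $\mathcal N(0,v\,\mathrm{Id})$ is at least that of $\mathcal N(0,\Gamma)$. It is symmetric and convex. Consider choosing $\mu$ so that $x-\mu\in\mathcal A$. By Anderson's inequality, the optimal success probabilities differ by $\|\mathcal N(0,v\,\mathrm{Id})-\mathcal N(0,\Gamma)\|_{\rm TV}$. By [10, Theorem 1.1], this is at least $\frac1{100}\min\{1,\|v\Gamma^{-1}-\mathrm{Id}\|_F\}$. Finally, $v\Gamma^{-1}-\mathrm{Id}=v(J-\mathrm{Id})$.

(ii) By rescaling the extra observation and adding noise, we may assume that $\|Q\|$ is below any prescribed constant. For $B\succeq0$ and $u\sim\mathcal N(0,v\,\mathrm{Id})$, define
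$$f_B(y)=\mathbb 1\{y^\top By\le v\,\mathrm{Tr}B\}-\mathbb P(u^\top Bu\le v\,\mathrm{Tr}B).$$
An action $(\mu,B)$ earns $f_B(x-\mu)\in[-1,1]$. By Anderson's inequality, every rule in $\mathcal G(\mathrm{Id})$ has expected gain at most $0$.

In $\mathcal G(\mathrm{Id},Q)$, take $\mu=\mathbf E[x\mid x+Z]$. Then $u=x-\mu\sim\mathcal N(0,v\,\mathrm{Id})$ is independent of $\mu$. After centring, the extra observation is $w+Z'$, where $w=Q(x)-\mathbf EQ(x)$ and $\mathbf E|w|^2=2\sigma^4\|Q\|^2$. Put $M(z)=\sum_kz_kQ_k$ and choose $B=M(w+Z')_-$.

The standard Gaussian density $\varphi$ satisfies $\int|\varphi(z-w)-\varphi(z)(1+\langle z,w\rangle)|\,dz\le C|w|^2$ in every dimension. So, with $M=M(Z')$, the expected gain is at least
$$\mathbf E\big[f_{M_-}(u)\big(1+x^\top Mx-\sigma^2\mathrm{Tr}M\big)\big]-C\|Q\|^2.$$
Given $(\mu,Z')$, the variable $f_{M_-}(u)$ is centred, even in $u$, and independent of $u^\top M_+u$. The expectation therefore equals
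$$-\mathbf E[f_{M_-}(u)\,u^\top M_-u]=\tfrac12\mathbf E\,|u^\top M_-u-v\,\mathrm{Tr}M_-|\ge c\,\mathbf E\|M_-\|_F\ge c'\|Q\|.$$
Here we used the symmetry of $M$ and equivalence of moments for Gaussian polynomials. For small $\|Q\|$ the gain is at least $c'\|Q\|/2$, and it cannot exceed $2\delta_\pi$. □

## D Proofs of main results

### D.1 Proof of Proposition 2.3

Let $x_1,\dots,x_d$ be the logarithms of the eigenvalues of $S^{-1}S'$, so that $\rho^2(S,S')=\sum_ix_i^2$. A Gaussian integral gives
$$\|\Phi^\star(S)-\Phi^\star(S')\|^2=16\Big(1-\prod_i\cosh(x_i/2)^{-1/2}\Big).$$
This is invariant and equals $\rho^2+O(\rho^4)$ for small $\rho$. It is at least $c\min\{\rho^2,1\}$, because $\prod_i\cosh(x_i/2)\ge1+\rho^2/8$.

By invariance, smoothness need only be checked at $I_d$. The formula
$$\sqrt{\varphi_{e^H}}(y)=(2\pi)^{-d/4}\exp\big(-\tfrac14\mathrm{Tr}H-\tfrac14y^\top e^{-H}y\big)$$
extends holomorphically to complex symmetric $H$ with $\|H\|_F<1/2$. Put $M=\operatorname{Re}e^{-H}-I_d$. Then $\|M\|_F\le e^{1/2}-1<1$ and $|\mathrm{Tr}M+\operatorname{Re}\mathrm{Tr}H|\le C$. The squared $L^2$ norm of the extension is
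$$e^{-\operatorname{Re}\mathrm{Tr}H/2}\det(I_d+M)^{-1/2}\le C.$$
Cauchy's estimates now bound the derivatives on $\|H\|_F\le1/4$, independently of $d$.

For $d=2$, summing the logarithmic series gives
$$\sum_{k\ge1}\frac{|z^k-z'^k|^2}k=\log\frac{|1-z\bar z'|^2}{(1-|z|^2)(1-|z'|^2)}.$$
The number $z$ is unchanged by rescaling $S$. For $\det S=\det S'=1$, the fraction equals $\frac12+\frac14\mathrm{Tr}(S^{-1}S')$. Hence
$$\|\Phi^{(2)}(S)-\Phi^{(2)}(S')\|^2=\tfrac12(x_1+x_2)^2+16\log\cosh\frac{x_1-x_2}4.$$
This is invariant, equals $\rho^2+O(\rho^4)$ for small $\rho$, and is at least $c\min\{\rho^2,\rho\}$. The map is smooth, and invariance makes the derivative bounds uniform. □

### D.2 Proof of Proposition 3.1

Write $H_t=H(u_t)$, so that $\|H_t\|_F\le1/2$. Put $\ell_j=N/(2^jm)$. Each cell of $\mathcal P_j$ contains between $\ell_j/2$ and $2\ell_j$ design points. Let $j^*$ be the last level with $\ell_j\ge C_0d$.

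Equip $\mathrm{Sym}(d)^N$ with the norms $|a|^2=\sum_t\|a_t\|_F^2$ and $|a|_4^4=\sum_t\|a_t\|_F^4$. Let $\mathcal V_j$ consist of the sequences that are constant on the cells of $\mathcal P_j$. Put $\mathcal D_j=\mathcal V_j\ominus\mathcal V_{j-1}$, with $\mathcal V_{-1}=\{0\}$. Write the projection of $(H_t)$ onto $\mathcal V_{j^*}$ as $\bar H=\sum_{j\le j^*}a_j$, with $a_j\in\mathcal D_j$. By (4),
$$|a_j|\le C\sqrt N\,\eta2^{-js},\qquad|a_j|_4\le CN^{1/4}\eta2^{-js}.\tag{12}$$
Viewing $\bar H$ also as a step function, and using $N\le2C_0d\,2^{j^*}m$, we get
$$\sum_t\|H_t-\bar H_t\|_F^2+N\int\|H-\bar H\|_F^2\le CN\eta^22^{-2j^*s}\le Cdm\eta^2.\tag{13}$$

**Step 1: Brownian embedding.** Under $\mathbb P_0$, let $B_1,\dots,B_N$ be independent standard Brownian motions in $\mathbb R^d$, with time $\tau\in[0,1]$. Put $X_t=B_t(1)$. Let $\mathbb P_H$ have density $\prod_t\varphi_{e^{H_t}}(X_t)/\varphi_{I_d}(X_t)$ with respect to $\mathbb P_0$, and set $M_t=e^{H_t}-I_d$.

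Under $\mathbb P_H$, each $B_t$ is a Brownian bridge to $X_t\sim\mathcal N(0,e^{H_t})$. So the vectors $\xi_t=B_t(\tau)/\sqrt\tau$ are independent $\mathcal N(0,I_d+\tau M_t)$, and $B_t$ has drift
$$\frac{\mathbf E_H[X_t\mid B_t(\tau)]-B_t(\tau)}{1-\tau}=\sqrt\tau\,\Xi_t\xi_t,\qquad\Xi_t=M_t(I_d+\tau M_t)^{-1}.$$
Define $A=A_\tau:\mathrm{Sym}(d)^N\to(\mathbb R^d)^N$ by $Aa=(a_t\xi_t)_t$. Since $\|\Xi_t-H_t\|_F^2\le C\,\mathrm{Tr}H_t^4$, (13) gives
$$\mathbf E_H|A(\Xi-\bar H)|^2\le C(\beta^4+dm\eta^2).\tag{14}$$

**Step 2: an isometry close to $A$.** Almost surely $A$ is injective on $\mathcal V_{j^*}$. Let $P_j$ be the orthogonal projection onto $A\mathcal V_j$, and let $A_j=(\mathrm{Id}-P_{j-1})A|_{\mathcal D_j}$. Define $U=U_\tau$ on $\mathcal D_j$ as $A_j(A_j^*A_j)^{-1/2}$. The ranges for different $j$ are orthogonal, so $U$ is an isometry on $\mathcal V_{j^*}$. It depends only on $B(\tau)$. We claim that, for deterministic $a\in\mathcal D_j$,
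$$\mathbf E_H|(A-U)a|^2\le C\big(d\ell_j^{-1}|a|^2+\beta^2|a|_4^2\big).\tag{15}$$

For $I\in\mathcal P_j$, let $\widehat S_I$ be the average of $\xi_t\xi_t^\top$ over $I$. The compression $G$ of $A^*A$ to $\mathcal V_j$ acts on this cell by $a\mapsto\frac12(a\widehat S_I+\widehat S_Ia)$. All operators involved at level $j$ are block diagonal over the cells of $\mathcal P_{j-1}$, or of $\mathcal P_0$ if $j=0$. Suppose first that $a$ is supported on one such cell.

Call the cell good if $\frac14I_d\preceq\widehat S_I\preceq4I_d$ for the at most two cells $I\in\mathcal P_j$ within it. The covariance matrices of the $\xi_t$ have eigenvalues in $[e^{-1/2},e^{1/2}]$. Bernstein's inequality and a net of the unit sphere with at most $9^d$ points show that, for $C_0$ large, the cell is bad with probability at most $Ce^{-c\ell_j}$.

On a good cell, for $y\in\mathcal V_{j-1}$ supported there,
$$\langle Aa,Ay\rangle=\langle Ga-a,y\rangle\le2|Ga-a|\,|Ay|.$$
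Thus $|P_{j-1}Aa|\le2|Ga-a|$. Since $|\sqrt\lambda-1|\le|\lambda-1|$ for $\lambda\ge0$, we also have
$$|(A_j-U)a|\le|A_j^*A_ja-a|\le|Ga-a|+2|P_{j-1}Aa|.$$
Together these give $|(A-U)a|\le7|Ga-a|$.

On the bad event, use $|(A-U)a|\le|Aa|+|a|$ and $\mathbf E_H|Aa|^4\le C|a|^4$. By the Cauchy–Schwarz inequality, that event contributes at most $C|a|^2/\ell_j$.

For a fixed matrix $V$,
$$\mathbf E_H\|V(\widehat S_I-I_d)\|_F^2\le\|V\|_F^2\big(Cd/\ell_j+\|\bar M_I\|_{\rm op}^2\big),$$
where $\bar M_I$ is the average of $M_t$ over $I$. Sum over the cells and use $\sum_t\|M_t\|_{\rm op}^4\le C\beta^4$, with the inequalities of Jensen and Cauchy–Schwarz. This proves (15).

Since $s>1/2$, (12) and (15) yield
$$\big(\mathbf E_H|(A-U)\bar H|^2\big)^{1/2}\le C\sum_j\big(\sqrt{dm}\,\eta\,2^{j(1/2-s)}+N^{1/4}\eta\beta\,2^{-js}\big)\le C\big(\sqrt{dm}\,\eta+N^{1/4}\eta\beta\big).\tag{16}$$

**Step 3: the kernels.** Put $Z=\int_0^1\sqrt{2\tau}\,U_\tau^*\,dB(\tau)$. Its quadratic variation is deterministic, so $Z$ is standard Gaussian on $\mathcal V_{j^*}$ under $\mathbb P_0$. Let $\mathbb Q_H$ have density $\exp(\langle\bar H,Z\rangle/\sqrt2-|\bar H|^2/4)$ with respect to $\mathbb P_0$. Under $\mathbb Q_H$, we have $Z\sim\mathcal N(\bar H/\sqrt2,\mathrm{Id})$, and $B$ has drift $\sqrt\tau\,U_\tau\bar H$. Girsanov's theorem gives
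$$\mathrm{KL}(\mathbb P_H\|\mathbb Q_H)=\frac12\int_0^1\tau\,\mathbf E_H|A_\tau\Xi-U_\tau\bar H|^2\,d\tau.$$
By (14) and (16), this is bounded by (5).

The statistic $X$ is sufficient for $(\mathbb P_H)$, and $Z$ is sufficient for $(\mathbb Q_H)$. By Pinsker's inequality, the conditional laws of $Z$ given $X$ and of $X$ given $Z$ under $\mathbb P_0$ are therefore kernels with the required errors. Finally, observing $Z$ is equivalent to observing the white noise model with drift $\bar H$. By (13), replacing $\bar H$ by $H$ costs at most $Cdm\eta^2$ in Kullback–Leibler divergence. □

### D.3 Proof of Theorem 3.2: sufficiency

Proposition 2.3 shows that (b) implies (c). To prove that (a) implies (b), we use sample splitting as in [21].

Split the observations by the parity of $t$, so that $\mathcal E_T=\mathcal E^{(1)}\otimes\mathcal E^{(2)}$, with sizes $N_1=\lceil T/2\rceil$ and $N_2=\lfloor T/2\rfloor$. Both designs have the form required in Section 3.1. By sufficiency, $\mathcal W_T$ is equivalent to $\mathcal W_{N_1}\otimes\mathcal W_{N_2}$. We compare consecutive members of
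$$\mathcal E^{(1)}\otimes\mathcal E^{(2)},\qquad\mathcal E^{(1)}\otimes\mathcal W_{N_2},\qquad\mathcal W_{N_1}\otimes\mathcal W_{N_2}.$$

In each comparison, one factor is shared. Let $N$ be the size of the other factor, and let $\mathcal P_0=\{I_1,\dots,I_m\}$ be its partition, with $m$ as in (6). Construct $\widehat S_i$ from the shared factor by Lemma B.1, and condition on that factor. For $u\in I_i$ put
$$H(u)=\log(\widehat S_i^{-1/2}*\Sigma(u)).$$
Choose $\eta$ with $\eta/r\to\infty$ and $T\eta^4\to0$. Lemma B.1, (2) and (3) show that $H$ is $\eta$-small with probability tending to one, uniformly in $\Sigma$. We work on this event.

After whitening by $\widehat S_i$, the covariance data follow the first experiment of Proposition 3.1. Since $dm\le Tr^2$, the bound (5) is $O(T\eta^4)$.

In the white noise factor,
$$\Phi(\Sigma(u))=\Phi(\widehat S_i)+D\Phi_{\widehat S_i}(0)H(u)+O(\|H(u)\|_F^2).$$
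To ensure that Definition 2.2 applies at $\widehat S_i$, we take the pilots in $\mathcal K_\Lambda$. Replacing a pilot by a nearest point of this set at most doubles its error. Dropping the remainder costs $O(T\eta^4)$ in Kullback–Leibler divergence. The constant term is known and the linear map is an isometry. So what remains is exactly equivalent to the second experiment of Proposition 3.1.

These operations are measurable in the pilot. Applying them while keeping the shared factor gives kernels in both directions, with errors tending to zero uniformly. □

### D.4 Proof of Proposition 3.4

Let $L=\lceil\sqrt T\rceil$, $n=\lfloor T/L\rfloor$ and $\psi(u)=\sqrt2\sin(\pi u)\mathbb 1_{[0,1]}(u)$. For $\theta\in\{0,1\}^n$, put
$$\Sigma_\theta=\mathrm{diag}(e^{h_\theta},1,\dots,1),\qquad h_\theta(u)=\frac\alpha{\sqrt L}\sum_{i=1}^n\theta_i\,\psi(Tu/L-i+1).$$
The Hölder constant of these curves is at most $C\alpha T^{s/2-1/4}$. They therefore satisfy Assumption 1 for a small fixed $\alpha>0$ and large $T$.

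Consider estimating $\theta$ with at most $k$ wrong coordinates, under independent Bernoulli($q$) priors. In any white noise model, the mean has the form $\mu_0+\sum_i\theta_iv_i$ with orthogonal $v_i$. Reflection shows that the optimal success probability is the same for $q$ and $1-q$.

In $\mathcal E_T$, let $p_0,p_1$ be the two possible densities of a block of $L$ observations. The posterior is a product measure, so the coordinatewise Bayes rule is optimal for every $k$. Its number of errors is binomial with parameters $n$ and
$$e_L(q)=\int\min\{qp_1,(1-q)p_0\}.$$

With $h_t=\alpha L^{-1/2}\psi(t/L)$, a Gaussian integral gives
$$\chi_L(y):=\int p_1^{1/2+\mathrm iy}p_0^{1/2-\mathrm iy}=\prod_{t=1}^Le^{-\mathrm iyh_t/2}\Big(\cosh\frac{h_t}2-2\mathrm iy\sinh\frac{h_t}2\Big)^{-1/2}.$$
Put $\kappa_j=\alpha^j\int\psi^j>0$. Expansion in $h_t$ yields
$$\chi_L(y)\to\chi(y):=e^{-\kappa_2(1/4+y^2)/4},\qquad\sqrt L\operatorname{Im}\chi_L(y)\to-\frac{\kappa_3}6\,y\big(\tfrac14+y^2\big)\chi(y).$$
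The argument of $\chi_L(y)$ is at most $C(|y|+|y|^3)/\sqrt L$ in absolute value. Its modulus is at most $(1+cy^2/L)^{-cL}$, with $c$ depending on $\alpha$. These bounds justify dominated convergence below.

From $\min\{x,1\}=\frac1{2\pi}\int x^{1/2+\mathrm iy}(\frac14+y^2)^{-1}dy$, we obtain
$$e_L(2/3)=\frac{\sqrt2}{6\pi}\int\frac{2^{\mathrm iy}\chi_L(y)}{1/4+y^2}\,dy.$$
The same formula with $\overline{\chi_L}$ gives $e_L(1/3)$. Both converge to the same Gaussian testing error, which lies in $(0,1)$, whereas
$$\sqrt L\,\big(e_L(2/3)-e_L(1/3)\big)\to\frac{\sqrt2\,\kappa_3}{18\pi}\int y\sin(y\log2)\,\chi(y)\,dy>0.$$
Since $n/L\to1$, the central limit theorem shows that the two optimal success probabilities at $k=\lfloor ne_L(1/3)\rfloor$ have a non-zero limiting difference. This difference is at most $2\Delta$. □

### D.5 Proof of Theorem 3.2: necessity

Suppose that (c) holds and (a) fails. Along a subsequence, $md^2\ge c_1\sqrt T$ for some $c_1>0$. If $d$ is bounded along a further subsequence, then $R^2T\ge m^{2s+1}$ implies $\liminf R^4T^{1-2s}>0$ there. This contradicts Proposition 3.4. So we may assume $d\to\infty$.

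Put $d'=\min\{d,\lfloor T^{1/4}\rfloor\}$ and $n=\min\{m,\lfloor\sqrt T/d'^2\rfloor\}$. Restrict both experiments to matrices $\mathrm{diag}(S,I_{d-d'})$, and from now on write $d$ for $d'$. For some $c_2>0$ we then have
$$d\to\infty,\qquad c_2\sqrt T\le nd^2\le\sqrt T,\qquad\text{and either }n=1\text{ or }n^{2s+1}d^2\le R^2T.\tag{17}$$
Write $\phi(H)=\Phi_T(e^H)$ and $J_0=D\phi(0)^*D\phi(0)$.

**Step 1: the transform is nearly isometric.** Take $\|H\|_F\le1/8$ and $\|V\|_F=1$, and compare the constant curves $e^H$ and $e^{H+V/\sqrt T}$. Let $\mathsf t(z)=\mathbb P(|\mathcal N(0,1)|\le z/\sqrt8)$. In the white noise model, their total variation distance is $\mathsf t(\|D\phi(H)V\|)+o(1)$.

In $\mathcal E_T$, whiten by $e^H$ and apply Proposition 3.1 with one cell and $\eta=C/\sqrt T$. The bound (5) is $O(d/T)$. The total variation distance is therefore $\mathsf t(\sqrt{g_H(V,V)})+o(1)$.

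The two distances differ by at most $2\Delta$, and all errors are uniform. Thus (7) holds, and Lemma A.1 applies.

**Step 2: a Gaussian prior.** Let $\psi$ be as in Section D.4 if $n\ge2$, and let $\psi=\mathbb 1_{[0,1]}$ if $n=1$. For $x=(x_1,\dots,x_n)\in\mathrm{Sym}(d)^n$, put
$$H_x(u)=\sqrt{2n/T}\,\sum_{i=1}^n\psi(nu-i+1)\,x_i,\qquad\Sigma_x=e^{H_x}.$$
For a subspace $\mathcal U\subset\mathrm{Sym}(d)$, let $\pi_{\mathcal U}=\mathcal N(0,\sigma^2\mathrm{Id})$ on $\mathcal U^n$. Since $p\to\infty$, the event
$$\sum_i\|x_i\|_F^4\le2n\sigma^4p^2\tag{18}$$
has probability tending to one, uniformly in $\mathcal U$. Its complement contributes $o(1)$ to all averaged deficiencies below. On (18), we have $\sup_u\|H_x(u)\|_F\to0$ and $T\int\|H_x\|_F^4\le C$.

At most two bumps contribute to any increment of $H_x$. Each bump has bounded total variation and Lipschitz constant $Cn$. So on (18), for non-overlapping intervals of length at most $h$,
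$$\sum_l\|H_x(u_l)-H_x(v_l)\|_F^4\le C\sigma^4n\,(nd^2/T)^2\min\{1,nh\}^3.\tag{19}$$
The left side vanishes if $n=1$. Since $\min\{1,nh\}^3\le(nh)^{4s-1}$, it follows from (2), (17) and (19) that $\Sigma_x$ satisfies Assumption 1 on (18), provided $\sigma$ is a small constant. We fix such a $\sigma$.

The function $H_x$ is also $\eta$-small for $n$ initial cells, with $\eta=CT^{-1/4}$. Here $dn\eta^2\le C/d$. Moreover, $\mathbf E\,\mathrm{Tr}\,x_i^4\le Cd^3$. For $\mathcal U=\mathrm{Sym}(d)$ this is Wick's formula, and for a subspace it follows by Jensen's inequality. Thus $\mathbf E\beta^4\le Cn^2d^3/T\le C/d$, and (5) tends to zero in probability.

Because $\int\psi^2=1$, the white noise model with drift $H_x$ is equivalent to $\mathcal G(\mathrm{Id})$. Combining Proposition 3.1 with (c), we obtain
$$\delta_{\pi_{\mathcal U}}(\mathcal W_T,\mathcal G(\mathrm{Id}))+\delta_{\pi_{\mathcal U}}(\mathcal G(\mathrm{Id}),\mathcal W_T)\to0\quad\text{uniformly in }\mathcal U.\tag{20}$$

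**Step 3: the linear term loses no information.** Up to a known constant, the mean of $\mathcal W_T$ on (18) is
$$\sqrt{T/2}\,\Big(D\phi(0)H_x+\tfrac12D^2\phi(0)[H_x,H_x]+O(\|H_x\|_F^3)\Big).\tag{21}$$
As a linear function of $x$, its first term has Gram operator $J=J_0\oplus\dots\oplus J_0$. We claim that
$$\|(\mathrm{Id}-J)_+\|_F\to0.\tag{22}$$

Fix $\epsilon\in(0,1)$. Let $\mathcal U$ be spanned by eigenvectors for the $\lceil\epsilon p\rceil$ largest positive eigenvalues of $\mathrm{Id}-J_0$, or for all positive eigenvalues if there are fewer. Let $J_{\mathcal U}$ be the restriction of $J$ to $\mathcal U^n$. Then
$$\|\mathrm{Id}-J_{\mathcal U}\|_F\ge\sqrt\epsilon\,\|(\mathrm{Id}-J)_+\|_F.$$
Under $\pi_{\mathcal U}$, the nonlinear part of (21) has expected squared norm at most $CT\,\mathbf E\int\|H_x\|_F^4\le Cn^2\lceil\epsilon p\rceil^2/T$. This is at most $C\epsilon^2$ for large $T$. By (20),
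$$\delta_{\pi_{\mathcal U}}(\mathcal G(J_{\mathcal U}),\mathcal G(\mathrm{Id}))\le C\epsilon+o(1).$$
Lemma C.1(i) gives $\limsup\|(\mathrm{Id}-J)_+\|_F\le C\sqrt\epsilon$ for all small $\epsilon$. This proves (22).

**Step 4: the quadratic term adds information.** Now let $\mathcal U=\mathrm{Sym}(d)$ and $\pi=\pi_{\mathcal U}$. In (21), drop the cubic remainder and replace $D^2\phi(0)$ by $\mathrm{II}$. By Lemma A.1, the squared norm of the change is $o(1)\,T\int\|H_x\|_F^4=o(1)$.

The remaining quadratic map is $Q(x)=\sqrt{T/8}\;\mathrm{II}(H_x,H_x)$. Its range is finite-dimensional and orthogonal to that of the linear term. The resulting experiment is therefore equivalent to $\mathcal G(J,Q)$. By (9) and (17),
$$\|Q\|^2=\frac{n^2}{2T}\Big(\int\psi^4\Big)\sum_{a,b}\|\mathrm{II}(a,b)\|^2\ge\frac{c_2^2}{64}-o(1).\tag{23}$$

Put $J'=\mathrm{Id}-(\mathrm{Id}-J)_+\preceq J$. Rescaling and adding noise converts $\mathcal G(J,Q)$ into $\mathcal G(J',Q)$. By (22), $\mathbf E|(J')^{1/2}x-x|^2\to0$. Together with (20), this gives
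$$\delta_\pi(\mathcal G(\mathrm{Id}),\mathcal G(\mathrm{Id},Q))\to0.$$
This contradicts (23) and Lemma C.1(ii). □

### D.6 Proof of Corollary 3.3

By compactness, a $C^3$ transform that is injective and isometric on $\mathcal K_\Lambda$ is a $K$-stabiliser for some $K$. Theorem 3.2 then gives equivalence.

Conversely, equivalence forces injectivity, since distinct constant curves are asymptotically distinguishable in $\mathcal E_T$. The two-point argument in Step 1 of Section D.5 gives isometry at each interior point of $\mathcal K_\Lambda$. Continuity extends this to the boundary.

Nash's theorem [20] states that every smooth Riemannian manifold has a smooth isometric embedding into a Euclidean space. This gives a finite-dimensional example.

Finally, suppose that $\Phi$ is isometric and $\dim\mathbb H\le p$. Then $D\phi(0)$ is onto, and the first identity in (8) gives $D^2\phi(0)=0$. The second identity then forces all symmetric matrices to commute, so $d=1$. □

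### D.7 Proof of Theorem 3.5

(i) Condition (a) holds. In Section D.3, the bound on $\Lambda$ was used only through (10) and (11).

Take $\mathcal M$ to be a maximal $r$-separated subset of the whole cone. By invariance and the argument for (10), a ball of radius $k+1$ contains at most $\exp(Cp(k+1+\log T))$ of its points. For both transforms, $\|\Phi(S)-\Phi(S^\circ)\|^2\ge ck$ whenever $\rho(S,S^\circ)\ge k\ge1$. So the expected number of points at distance more than $1$ that are preferred to $S^\circ$ is at most
$$\sum_{k\ge1}\exp\big(Cp(k+1+\log T)-cpk/r^2\big)\le e^{-\sqrt T}$$
for large $T$. Hence the maximiser exists almost surely, and $\mathbb P(\rho(\widehat S_i,S^\circ)>1)\le e^{-\sqrt T}$ as before. The rest of Lemma B.1 and Section D.3 is unchanged.

(ii) For $d\ge3$, the group $\mathrm{SL}_d(\mathbb R)$ has Kazhdan's property (T). Consequently, every continuous function on it that is conditionally of negative type is bounded [3, Theorems 1.4.15, 2.10.4 and 2.12.4].

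By invariance, $G\mapsto\|\Phi(G*I_d)-\Phi(I_d)\|^2$ is such a function. So $\Phi$ is bounded on the matrices of determinant one. For fixed $T$, the Kullback–Leibler divergences between the corresponding constant curves in $\mathcal W_T(\Phi)$ are therefore bounded by a finite number $D$.

Consider the constant curves $\mathrm{diag}(e^{k\lambda},e^{-k\lambda},1,\dots,1)$, for $k=1,\dots,n$. By Fano's inequality, the average probability of identifying $k$ in $\mathcal W_T(\Phi)$ is at most $(D+\log2)/\log n$, for every $\lambda$. In $\mathcal E_T$, the first coordinate of $X_1$ identifies $k$ with probability tending to one as $\lambda\to\infty$. Hence
$$\Delta(\mathcal E_T,\mathcal W_T(\Phi))\ge1-\frac{D+\log2}{\log n}.$$
Letting $n\to\infty$ completes the proof. □
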